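# Central limit theorems in trace norm for locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-varying spectral density operator of a locally stationary functional time series is trace-class, whereas the central limit theorem of van Delft and Eichler for its kernel estimator concerns the weaker Hilbert–Schmidt norm. We give necessary and sufficient conditions for this theorem to hold in trace norm and in every Schatten norm of order $1\le p\le2$. The criterion applies on a range of bandwidths that contains the mean square optimal ones and cannot be enlarged. For independent innovations it requires four moments and consists of two conditions. One concerns the eigenvalues of the spectral density operator. The other concerns a term that is negligible in Hilbert–Schmidt norm but can destroy tightness in trace norm, even for bounded white noise. We derive the exact trade-off between moments, eigenvalue decay and bandwidths, and we give a sufficient condition for nonlinear processes.

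## 1. Introduction

The second-order dynamics of a functional time series whose law changes slowly are described by its time-varying spectral density operator $\mathcal F_{u,\omega}$. Many quantities of interest have the form $\operatorname{tr}(B\mathcal F_{u,\omega})$ with $B$ bounded, for example the total power at time $u$ and frequency $\omega$, or the power in a given subspace. Such functionals are in general discontinuous in Hilbert–Schmidt norm. Inference that is simultaneous in $B$ calls for a limit theorem in trace norm.

Panaretos and Tavakoli (2013) proved asymptotic normality of the smoothed periodogram of a stationary functional time series. Building on Dahlhaus (1997), van Delft and Eichler (2018) extended this result to locally stationary processes. Both papers work in Hilbert–Schmidt norm and assume moments of all orders. In the stationary case, van Delft (2020) reduced the requirement to four moments; for scalar series see Liu and Wu (2010) and Yang and Zhou (2022).

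For the trace norm, the published results known to us give sufficient conditions. Mas (2006) treated covariance operators under assumptions that make the square roots of the eigenvalues summable; see also Dette, Dierickx and Kutta (2022). Heinrichs and Rodríguez (2026) consider locally stationary partial sums in Banach spaces under an entropy condition. The closest work is van Delft and Dette (2024), who prove an invariance principle in the trace class for a sequential estimator of $\mathcal F_{u,\omega}$ under physical dependence conditions.

Our aim is to determine exactly when the theorem of van Delft and Eichler holds in the stronger norms. Let $N$ be the segment length, $b_{\rm t}$ and $b_{\rm f}$ the bandwidths, $n=Nb_{\rm f}$, and $\lambda_j$ the eigenvalues of $\mathcal F_{u,\omega}$. Consider a linear process with independent innovations and four moments, and let $\sqrt n(b_{\rm t}^2+b_{\rm f}^2)=O(1)$. We show that the central limit theorem holds in trace norm if and only if
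$$\sum_j\sqrt j\,\lambda_j<\infty\qquad\text{and}\qquad\sqrt n\,\Delta_N\to0 .$$
Here $\Delta_N$ is the mean trace-norm error of the sample covariance operator of $N$ innovations, each multiplied by the transfer operator at $(u,\omega)$.

For example, let $\lambda_j=O(j^{-\alpha})$ and use the mean square optimal bandwidths. The theorem then holds for all Gaussian processes exactly when $\alpha>3/2$, and for all processes with four moments exactly when $\alpha\ge3$. For $\alpha<5/3$ it can fail with bounded innovations.

Section 2 contains the notation and assumptions, and section 3 the criterion. Section 4 derives the sharp thresholds, and section 5 treats nonlinear processes. Technical proofs and auxiliary results are collected in the Appendix.

## 2. Locally stationary functional time series

### 2.1. Notation and terminology

Let $H$ be a separable real Hilbert space, such as $L^2([0,1])$, with complexification $H_{\mathbb C}$. We write $(f\otimes g)x=\langle x,g\rangle f$ and denote adjoints by $\dagger$. The Schatten class $S_p$ has norm $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the operator norm. Throughout,
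$$1\le p\le2,\qquad\theta=1/p-1/2 .$$
Hölder's inequality for the singular values gives
$$\|S\|_p\le(\operatorname{rank}S)^\theta\|S\|_2,\qquad\|S\|_p\le\|S\|_1^{2\theta}\|S\|_2^{1-2\theta}.\tag{2.1}$$
Constants implied by $\lesssim$ may depend on the model, the taper, the kernel and $p$, but not on $T$.

Fix $u\in(0,1)$ and let $N=b_{\rm t}T$ be even. Put $t_0=\lfloor uT\rfloor-N/2+1$ and $\mathcal T=\{t_0,\dots,t_0+N-1\}$. For a taper $h$, let $h_t=h((t-t_0)/N)$ on $\mathcal T$, $h_t=0$ elsewhere, and $H_2=\sum_th_t^2$. With $K_b(x)=K(x/b_{\rm f})/b_{\rm f}$, the estimator of van Delft and Eichler is
$$\hat{\mathcal F}_{u,\omega}=\frac1{2\pi H_2}\int_{\mathbb R}K_b(\omega-\beta)\,D_\beta\otimes D_\beta\,d\beta,\qquad D_\beta=\sum_th_tX_{t,T}e^{-it\beta}.$$
We study
$$\hat E_{u,\omega}=\sqrt n\,\big(\hat{\mathcal F}_{u,\omega}-\mathbb E\hat{\mathcal F}_{u,\omega}\big),\qquad n=b_{\rm t}b_{\rm f}T .$$
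The limits $E_{u,\omega}$ are centred, jointly Gaussian, self-adjoint elements of $S_2$. With $\mathcal F=\mathcal F_{u,\omega}$ and $f_1,\dots,f_4\in H$, their covariances are
$$\begin{aligned}\operatorname{Cov}\big(\langle E_{u,\omega}f_2,f_1\rangle,\langle E_{u,\omega'}f_4,f_3\rangle\big)=\varsigma^2\big[&\eta(\omega-\omega')\langle\mathcal Ff_3,f_1\rangle\overline{\langle\mathcal Ff_4,f_2\rangle}\\&+\eta(\omega+\omega')\langle\mathcal Ff_4,f_1\rangle\overline{\langle\mathcal Ff_3,f_2\rangle}\big],\end{aligned}\tag{2.2}$$
where $\eta$ is the indicator of $2\pi\mathbb Z$ and $\varsigma^2=2\pi\int K^2\int h^4/(\int h^2)^2$.

### 2.2. Assumptions

**(C1)** The process $\varepsilon_t=\int_{-\pi}^\pi e^{it\beta}dZ_\beta$ is strictly stationary, centred and uncorrelated in $H$, with covariance operator $\mathcal C$ and $\mathbb E\|\varepsilon_0\|^4<\infty$. The observations are $X_{t,T}=\int_{-\pi}^\pi e^{it\beta}\mathcal A^{(T)}_{t,\beta}\,dZ_\beta$.

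**(C2)** We have $\sup_{t,\beta}\|\mathcal A^{(T)}_{t,\beta}-\mathcal A_{t/T,\beta}\|_\infty=O(1/T)$. Here $\mathcal A_{v,\beta}$ is continuously differentiable in operator norm on $[0,1]\times\mathbb R$, is $2\pi$-periodic in $\beta$, and satisfies $\mathcal A_{v,-\beta}=\overline{\mathcal A_{v,\beta}}$.

**(C3)** One of the following holds.

(i) The $\varepsilon_t$ are independent.

(ii) Every finite-dimensional projection of $(\varepsilon_t)$ has absolutely summable cumulants of all orders. Moreover, for a summable function $\kappa$ on $\mathbb Z^3$ and all $f_0,\dots,f_3\in H_{\mathbb C}$,
$$\big|\operatorname{cum}\big(\langle\varepsilon_0,f_0\rangle,\langle\varepsilon_{t_1},f_1\rangle,\langle\varepsilon_{t_2},f_2\rangle,\langle\varepsilon_{t_3},f_3\rangle\big)\big|\le\kappa(t_1,t_2,t_3)\prod_{i=0}^3\|\mathcal C^{1/2}f_i\|.$$

**(C4)** The taper $h:[0,1]\to[0,\infty)$ has bounded variation and $\int h^2>0$. The kernel $K$ is an even probability density of bounded variation, supported in $[-1,1]$. Finally, $b_{\rm t},b_{\rm f}\to0$ and $n\to\infty$.

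Under these assumptions $\mathcal F_{u,\omega}=(2\pi)^{-1}\mathcal A_{u,\omega}\mathcal C\mathcal A_{u,\omega}^\dagger$. The model is that of van Delft and Eichler, with one derivative instead of two. Case (C3)(ii) covers, for example, independent Gaussian noise multiplied by an independent, bounded, stationary $m$-dependent volatility. Its bound on standardized fourth cumulants is not implied by their assumptions.

## 3. Weak convergence in Schatten norms

### 3.1. The criterion

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\mathcal F_{u,\omega}$, followed by zeros if there are finitely many. Put
$$\xi_t=\mathcal A_{u,\omega}\varepsilon_t,\qquad\Xi_t=\xi_t\otimes\xi_t-2\pi\mathcal F_{u,\omega},\qquad\Delta_N=\mathbb E\Big\|\frac1N\sum_{t=1}^N\Xi_t\Big\|_p .$$

**Theorem 3.1 (Weak convergence).** *Suppose that (C1)–(C4) hold, that $1\le p\le2$, and that*
$$n^{1/p-1/2}(b_{\rm t}^2+b_{\rm f}^2)=O(1).\tag{3.1}$$
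*For each $\omega$ the following are equivalent.*

*(a) $\hat E_{u,\omega}$ is tight in $S_p$.*

*(b) $E_{u,\omega}\in S_p$ almost surely, and $\hat E_{u,\omega}\to E_{u,\omega}$ in distribution in $S_p$.*

*(c) The eigenvalues satisfy*
$$\sum_jj^{p/2}\lambda_j^p<\infty\tag{3.2}$$
*and, in case (C3)(i), also*
$$\sqrt n\,\Delta_N\to0.\tag{3.3}$$

*If (c) holds at $\omega_1,\dots,\omega_J$, then the convergence is joint in these frequencies. For $p=2$, conditions (3.1) and (c) always hold.*

For $p=1$, condition (3.1) says that the usual smoothing bias is at most of the order of the standard deviation. It therefore admits the mean square optimal bandwidths, and the estimator can be centred at its target.

**Corollary 3.2.** *Let (C1)–(C4) and (c) hold with $p=1$. Suppose that $\mathcal A$ is twice continuously differentiable, $h(x)=h(1-x)$, $\sqrt n\,b_{\rm t}^2\to c_{\rm t}<\infty$ and $\sqrt n\,b_{\rm f}^2\to c_{\rm f}<\infty$. Then, in distribution in $S_1$,*
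$$\sqrt n(\hat{\mathcal F}_{u,\omega}-\mathcal F_{u,\omega})\to E_{u,\omega}+\tfrac12c_{\rm t}\kappa_{\rm t}\,\partial_u^2\mathcal F_{u,\omega}+\tfrac12c_{\rm f}\kappa_{\rm f}\,\partial_\omega^2\mathcal F_{u,\omega},$$
*where $\kappa_{\rm t}=\int(x-\frac12)^2h^2/\int h^2$ and $\kappa_{\rm f}=\int x^2K$.*

Taking trace norms gives the limit law of $\sqrt n\sup_{\|B\|_\infty\le1}|\operatorname{tr}B(\hat{\mathcal F}_{u,\omega}-\mathcal F_{u,\omega})|$.

### 3.2. A bilinear representation

In $L^2_{\mathbb C}(K_b(\omega-\beta)d\beta)$ consider the functions $m_t(\beta)=(2\pi H_2)^{-1/2}h_te^{i(t-t_0)\beta}$. Their Gram matrix is
$$M_{st}=\langle m_t,m_s\rangle=\frac{h_sh_t}{2\pi H_2}e^{-i\omega(s-t)}k(b_{\rm f}(s-t)),\qquad k(x)=\int K(y)e^{ixy}dy.$$
It has the same nonzero eigenvalues as $\mathcal M=\sum_tm_t\otimes m_t$. Since $H_2\asymp N$ and $K_b\lesssim1/b_{\rm f}$, Parseval's identity gives
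$$\operatorname{tr}M=\frac1{2\pi},\qquad\|M\|_\infty\lesssim\frac1n,\qquad\|M\|_2^2\lesssim\frac1n,\qquad|M_{st}|\lesssim\frac1N.\tag{3.4}$$
For $H_{\mathbb C}$-valued processes $Y,Y'$ on $\mathcal T$, define
$$\mathcal D(Y)=\sum_tY_t\otimes m_t,\qquad\Gamma(Y)=\mathbb E\,\mathcal D(Y)^\dagger\mathcal D(Y),$$
$$\mathcal E(Y,Y')=\sqrt n\big(\mathcal D(Y)\mathcal D(Y')^\dagger-\mathbb E\,\mathcal D(Y)\mathcal D(Y')^\dagger\big).$$
Because $\mathcal D(Y)\mathcal D(Y')^\dagger=\sum_{s,t}M_{st}Y_s\otimes Y_t'$, we have $\hat E_{u,\omega}=\mathcal E(X,X)$.

Let $Y_t=\sum_{s\in\mathbb Z}B_{ts}\varepsilon_s$. We call a continuous seminorm $g$ on $H$ an *envelope* of $Y$ if, for all $x\in H$ and $c\in\mathbb C^{\mathcal T}$,
$$\sum_s\Big\|\sum_tc_tB_{ts}x\Big\|^2\le g(x)^2\sum_t|c_t|^2,\qquad\sup_s\sum_t\|B_{ts}x\|^2\le g(x)^2.\tag{3.5}$$
Write $|g|_q=(\mathbb Eg(\varepsilon_0)^q)^{1/q}$. Put $U_s(x)=\sum_tB_{ts}x\otimes m_t$ and $U_s=U_s(\varepsilon_s)$, so that $\mathcal D(Y)=\sum_sU_s$. By (3.4) and (3.5),
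$$\sum_sU_s(x)^\dagger U_s(x)\le g(x)^2\mathcal M,\qquad\sum_s\|U_s(x)\|_2^2\le g(x)^2,\qquad\|U_s(x)\|_2^2\lesssim\frac{g(x)^2}n.\tag{3.6}$$
In case (C3)(i) we separate the diagonal part
$$\mathcal E^d(Y,Y')=\sqrt n\sum_s\big(U_sU_s'^\dagger-\mathbb EU_sU_s'^\dagger\big).$$
In case (C3)(ii) we set $\mathcal E^d=0$. In both cases $\mathcal E^o=\mathcal E-\mathcal E^d$.

The next three results assume (C1)–(C4) and are proved in Appendix A.

**Lemma 3.3.** *If $Y,Y'$ have envelopes $g,g'$, then, with constants independent of $Y$ and $Y'$,*
$$\mathbb E\|\mathcal E^o(Y,Y')\|_1+\mathbb E\|\mathcal E^d(Y,Y')\|_1\lesssim\sqrt n\,|g|_2|g'|_2,$$
$$\mathbb E\|\mathcal E^o(Y,Y')\|_2^2\lesssim|g|_2^2|g'|_2^2,\qquad\mathbb E\|\mathcal E^d(Y,Y')\|_2^2\lesssim|g|_4^2|g'|_4^2.$$

The second lemma freezes the transfer operator at $(u,\omega)$, in the manner of Bartlett's classical approximation of the periodogram. Let $\delta=b_{\rm t}+b_{\rm f}$ and, for a projection $Q$,
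$$g_Q(x)=\sup_{v,\beta}\big(\|Q\,\partial_v\mathcal A_{v,\beta}\,x\|+\|Q\,\partial_\beta\mathcal A_{v,\beta}\,x\|\big).$$

**Lemma 3.4.** *On $\mathcal T$ we have $X=\xi+R+V$, where $\mathbb E\|\mathcal D(V)\|_2^2=o(1/n)$ and $QR$ has envelope $4\delta g_Q$ for every orthogonal projection $Q$.*

**Proposition 3.5.** *Any finitely many entries $\langle\mathcal E(\xi,\xi)f,f'\rangle$, taken at finitely many frequencies $\omega$, converge jointly to centred Gaussian variables with covariances given by (2.2).*

*Proof of Theorem 3.1.* Let $P_k$, $k\ge0$, project onto the eigenvectors of $\mathcal F_{u,\omega}$ with $2^k\le j<2^{k+1}$ and $\lambda_j>0$. Put $a_k=\operatorname{tr}P_k\mathcal F_{u,\omega}$ and $c_k=2^{k\theta}a_k$. Then $\xi=\sum_kP_k\xi$ almost surely, and $P_k\xi$ has the envelope $g(x)=\|P_k\mathcal A_{u,\omega}x\|$, for which $|g|_2^2=2\pi a_k$.

*Step 1: the case $p=2$.* Lemma 3.4 and the inequality $\|\mathcal D\mathcal D'^\dagger\|_1\le\|\mathcal D\|_2\|\mathcal D'\|_2$ give
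$$\mathbb E\|\hat E_{u,\omega}-\mathcal E(\xi+R,\xi+R)\|_1\to0.\tag{3.7}$$
By Lemma 3.3, the terms involving $R$ have mean Hilbert–Schmidt norm $O(\delta)$. In case (C3)(i),
$$\mathcal E^d(\xi,\xi)=\sqrt n\sum_tM_{tt}\Xi_t,\qquad\mathbb E\|\mathcal E^d(\xi,\xi)\|_2^2\lesssim n/N=b_{\rm f}.\tag{3.8}$$
Moreover, $\mathbb E\|P_k\mathcal E^o(\xi,\xi)P_l\|_2^2\lesssim a_ka_l$. By Lemma B.1, $\mathcal E^o(\xi,\xi)$ is tight in $S_2$, and it is tight in $S_p$ under (3.2).

Proposition 3.5 now gives joint convergence in $S_2$. This identifies all limit points in $S_p$. Hence (a) and (b) are equivalent, and the convergence in (b) is joint. For $p=2$, condition (c) holds because $j\lambda_j\le\operatorname{tr}\mathcal F_{u,\omega}$ and, in case (C3)(i), $\Delta_N\lesssim N^{-1/2}$. From now on let $p<2$.

*Step 2: (b) implies (3.2).* We may assume that all $\lambda_j$ are positive, and we take real eigenvectors if $\omega\in\pi\mathbb Z$. By (2.2), $P_kE_{u,\omega}P_k=\varsigma\Lambda^{1/2}W\Lambda^{1/2}$, where $\Lambda$ is the diagonal matrix of the eigenvalues in the block. The matrix $W$ has size $d=2^k$ and belongs to the Gaussian orthogonal ensemble if $\omega\in\pi\mathbb Z$, and to the unitary one otherwise.

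Wick's formula gives $\mathbb E\|W\|_2^2\asymp d^2$ and $\mathbb E\|W\|_4^4\lesssim d^3$. Hölder's inequality then gives $\mathbb E\|W\|_p^p\gtrsim d^{1+p/2}$. Taking the block diagonal contracts the $S_p$-norm, so
$$\sum_k2^{k(1+p/2)}\lambda_{2^{k+1}}^p\lesssim\mathbb E\|E_{u,\omega}\|_p^p .$$
The right-hand side is finite by Fernique's theorem. This implies (3.2).

*Step 3: the terms involving $R$.* Assume (3.2) and put $d_T=\mathbb E\|\mathcal E^d(\xi,\xi)\|_p$. We show that
$$\mathbb E\|\hat E_{u,\omega}-\mathcal E^o(\xi,\xi)-\mathcal E^d(\xi,\xi)\|_p=o\big(1+\sqrt{d_T}\big).\tag{3.9}$$
Let $P$ project onto finitely many vectors of a fixed orthonormal basis, and let $Q=I-P$. For each $x$, the vectors $\partial_v\mathcal A_{v,\beta}x$ and $\partial_\beta\mathcal A_{v,\beta}x$ range over a compact set. Thus $g_Q(x)\to0$ as $P\uparrow I$, and $|g_Q|_4\to0$ by dominated convergence.

The operator $\mathcal E(R,R)-\mathcal E(QR,QR)$ has rank at most $2\operatorname{rank}P$. By (2.1) and Lemma 3.3,
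$$\mathbb E\|\mathcal E(R,R)\|_p\lesssim(\operatorname{rank}P)^\theta\delta^2+n^\theta\delta^2|g_Q|_4^2.$$
Letting first $T\to\infty$ and then $P\uparrow I$, and using (3.1), we see that this term is negligible.

Next we apply to each $\mathcal E^o(P_k\xi,R)$ the better of the two inequalities in (2.1). This gives
$$\mathbb E\|\mathcal E^o(\xi,R)\|_p\lesssim\delta\sum_k\min(2^k,n)^\theta\sqrt{a_k}=(n^\theta\delta^2)^{1/2}\sum_k\sqrt{c_k}\,2^{-\theta|k-\log_2n|/2}.$$
The right-hand side tends to zero, since $c_k\to0$ by Lemma B.1.

It remains to treat $\mathcal E^d(\xi,R)$ in case (C3)(i). By (2.1), $\mathbb E\|\mathcal E^d(\xi,PR)\|_p\lesssim(\operatorname{rank}P)^\theta\delta$. Let $U_s$ be the operators associated with $QR$. For $m_s\ne0$ put $x_s=\|m_s\|\xi_s$ and $y_s=U_sm_s/\|m_s\|$. Then
$$\mathcal E^d(\xi,QR)=\sqrt n\sum_s(x_s\otimes y_s-\mathbb E\,x_s\otimes y_s),$$
with independent summands. Since $\|y_s\|\le\|U_s\|_2$ and the $\varepsilon_s$ are identically distributed, (3.6) gives
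$$\mathbb E\Big(\sum_s\|y_s\|^{2p}\Big)^{1/p}\le\Big(\mathbb E\sum_s\|U_s(\varepsilon_0)\|_2^{2p}\Big)^{1/p}\lesssim n^{1/p-1}\delta^2|g_Q|_4^2.$$
For independent random signs $r_s$, symmetrization gives
$$\sqrt n\,\mathbb E\Big\|\sum_sr_sx_s\otimes x_s\Big\|_p\lesssim d_T+\sqrt n\,\mathbb E\Big|\sum_sr_sM_{ss}\Big|\lesssim d_T+1.$$
We symmetrize $\mathcal E^d(\xi,QR)$, apply Lemma B.2 conditionally on the innovations, and use the Cauchy–Schwarz inequality. The result is
$$\mathbb E\|\mathcal E^d(\xi,QR)\|_p\lesssim(d_T+1)^{1/2}(n^\theta\delta^2)^{1/2}|g_Q|_4.$$
As $|g_Q|_4$ can be made arbitrarily small and $\mathcal E(R,\xi)=\mathcal E(\xi,R)^\dagger$, these bounds and (3.7) prove (3.9).

*Step 4: conclusion.* In case (C3)(ii) we have $d_T=0$, and the proof is complete. Consider case (C3)(i) under (3.2). If $d_T\to0$, then (3.9) and Step 1 give (a).

Conversely, assume (a). The Efron–Stein inequality gives
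$$\operatorname{Var}\|\mathcal E^d(\xi,\xi)\|_p\lesssim n\sum_tM_{tt}^2\lesssim b_{\rm f},$$
so $\|\mathcal E^d(\xi,\xi)\|_p=d_T+o_P(1)$. By (3.9), $d_T\le O_P(1)+o_P(1+\sqrt{d_T})$, and hence $d_T$ is bounded. Using (3.9) again, $\mathcal E^d(\xi,\xi)$ is tight in $S_p$. By (3.8) its only limit point is zero. Therefore $d_T\to0$.

Finally, we show that $d_T\asymp\sqrt n\Delta_N$. The function $\mathbb E\|\sum_tw_t\Xi_t\|_p$ is convex in each $w_t$ and, by Jensen's inequality, minimal at $w_t=0$. It is therefore nondecreasing in each $w_t\ge0$. The upper bound follows from $M_{tt}\lesssim1/N$. For the lower bound, $M_{tt}\gtrsim1/N$ on a set of at least $cN$ indices, for some $c>0$. Split $\{1,\dots,N\}$ into boundedly many sets of at most that size and use the triangle inequality. ∎

## 4. Sharp conditions on bandwidths and moments

In this section $H$ is infinite-dimensional, $1\le p<2$, $(u,\omega)$ is fixed and (C4) holds. We first show that the range (3.1) cannot be enlarged.

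**Theorem 4.1.** *If (3.1) fails, there is a Gaussian time-varying moving average of finite order that satisfies (C1)–(C3), has $\mathcal F_{u,\omega}$ of rank one, and for which $\|\hat E_{u,\omega}\|_p$ is not bounded in probability.*

*Proof.* Pass to a subsequence on which $n^\theta\delta^2\to\infty$ and the same bandwidth is always the larger one. If this is $b_{\rm t}$, put $a(v,\beta)=v-u$. Otherwise put $a(v,\beta)=\cos\beta-\cos\omega$ for $\omega\notin\pi\mathbb Z$, and $a(v,\beta)=i\sin\beta$ for $\omega\in\pi\mathbb Z$. Let $y$ be the scalar process with transfer function $a(t/T,\beta)$ and standard Gaussian noise, and let $\Gamma=\Gamma(y)$.

We have $\operatorname{tr}\Gamma\gtrsim\delta^2$. In the first case this follows from $\operatorname{tr}\Gamma=\sum_tM_{tt}(t/T-u)^2$. In the second case,
$$\operatorname{tr}\Gamma=\frac1{2\pi}\int_{-\pi}^\pi\Phi(x)\int K_b(z)|a(u,\omega+x+z)|^2dz\,dx,\qquad\Phi(x)=\frac{|\sum_th_te^{itx}|^2}{2\pi H_2}.$$
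The probability density $\Phi$ is $O(1/(Nx^2))$, so it has mass $1-O(1/n)$ on $|x|\le b_{\rm f}$. On this set the inner integral is $\gtrsim\int K_b(z)(x+z)^2dz\gtrsim b_{\rm f}^2$.

Let $\Pi$ be the conditional expectation in $L^2_{\mathbb C}(K_b(\omega-\beta)d\beta)$ for a partition of the support into $O(n/\epsilon)$ intervals of length at most $\epsilon/N$. Then $\|(I-\Pi)m_t\|\le\epsilon\|m_t\|$. Since $a(u,\omega)=0$, Lemma 3.4 and (3.6) give $\Gamma\le C\delta^2\mathcal M+2\Gamma(V)$ for a constant $C$. Hence
$$\operatorname{tr}(I-\Pi)\Gamma\le C\epsilon^2\delta^2+o(1/n).$$
For small fixed $\epsilon$ it follows that $\delta^2\lesssim\operatorname{tr}\Pi\Gamma\lesssim n^{1-1/p}\|\Gamma\|_p$. Thus $\sqrt n\|\Gamma\|_p\to\infty$, and we can choose $T_i$ with $\sqrt n\|\Gamma\|_p\ge4^i$ at $T=T_i$.

Write $H=H^{(0)}\oplus H^{(1)}\oplus\cdots$ with $\dim H^{(0)}=1$ and $\dim H^{(i)}=d_i$. Let $X$ be standard Gaussian white noise on $H^{(0)}$. On $H^{(i)}$ let its coordinates be copies of $(2^id_i)^{-1/2}y$, with all coordinates independent. Denote this component by $X^{(i)}$.

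Fix $T=T_i$ and let $d_i\to\infty$. By the law of large numbers on the span of the $m_t$, we have $\mathcal D(X^{(i)})^\dagger\mathcal D(X^{(i)})\to2^{-i}\Gamma$. The operator on the left has the same nonzero eigenvalues as the compression of $\hat{\mathcal F}_{u,\omega}$ to $H^{(i)}$. The mean of this compression is $O(1/d_i)$ times the identity. For large enough $d_i$, therefore, $\mathbb P(\|\hat E_{u,\omega}\|_p\ge2^{i-1})\ge1/2$ at $T=T_i$. ∎

We now make (3.3) explicit. For $4\le q<\infty$ and $\alpha>1/p+1/2$, let $\mathcal P(q,\alpha)$ be the class of processes satisfying (C1), (C2) and (C3)(i) with $\mathbb E\|\varepsilon_0\|^q<\infty$ and $\lambda_j=O(j^{-\alpha})$. All of them satisfy (3.2). Put
$$\zeta=\frac{q-2}{\alpha q-2},\qquad\gamma=\Big(\alpha-\frac1p\Big)\zeta .$$

**Theorem 4.2.** *Let $\gamma\ne1/2$. Then $\hat E_{u,\omega}\to E_{u,\omega}$ in distribution in $S_p$ for every process in $\mathcal P(q,\alpha)$ if and only if (3.1) holds and $n=O(N^{2\gamma})$.*

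*If (3.1) holds and $n/N^{2-2/(p\alpha)}$ is unbounded, then tightness fails for some bounded i.i.d. process with $\lambda_j=O(j^{-\alpha})$.*

*Proof.* For sufficiency, let $Q_k=\sum_{l\ge k}P_l$, $S=N^{-1}\sum_{t=1}^N\Xi_t$ and $\nu=(q-4)/(2q-4)$. We have $\mathbb E\|Q_k\xi_0\|^2\lesssim2^{-k(\alpha-1)}$. Interpolating the fourth moment between the second and the $q$-th gives
$$\mathbb E\|Q_kSQ_k\|_1\lesssim2^{-k(\alpha-1)},\qquad\mathbb E\|Q_kSQ_k\|_2\lesssim\epsilon_kN^{-1/2}2^{-k(\alpha-1)\nu},$$
where $\epsilon_k=(\mathbb E\|Q_k\xi_0\|^q)^{1/(q-2)}\to0$.

The operator $Q_kSQ_k-Q_{k+1}SQ_{k+1}$ has rank at most $2^{k+1}$ and Hilbert–Schmidt norm at most $\|Q_kSQ_k\|_2$. Put $\chi=\theta-(\alpha-1)\nu$; direct calculation gives $\zeta\chi=1/2-\gamma$. For $L\ge1$ choose $m$ with $LN^\zeta\le2^m<2LN^\zeta$. We apply the first inequality in (2.1) to the differences with $k<m$, and the second to $Q_mSQ_m$. This yields
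$$\Delta_N\lesssim N^{-1/2}\sum_{k<m}\epsilon_k2^{k\chi}+L^{-2\theta(\alpha-1)}N^{-\gamma}.$$
If $\gamma>1/2$, then $\chi<0$ and $\Delta_N=O(N^{-1/2})$. If $\gamma<1/2$, the first term is $o(N^{-\gamma})$ for each $L$, so $\Delta_N=o(N^{-\gamma})$. In both cases (3.3) follows, and Theorem 3.1 applies.

Necessity of (3.1) is Theorem 4.1. Suppose that (3.1) holds and $n/N^{2\gamma}$ is unbounded. As $\zeta<1$, there is a subsequence $(N_i,n_i)$ such that, with $d_i=\lceil N_i^\zeta\rceil$,
$$\sqrt{n_i}\,N_i^{-\gamma}\ge4^i,\qquad d_{i+1}\ge2d_i,\qquad\sum_id_i/N_i\le1.$$
Split an orthonormal basis into blocks of sizes $d_i$, and put $\rho_i^2=2^{-i}N_id_i^{-\alpha}$. For each vector $\psi$ in block $i$, let $\varepsilon_0$ take each of the values $\pm\rho_i\psi$ with probability $1/(2N_i)$. Put the remaining mass at zero, and let $X_{t,T}=\varepsilon_t$ be i.i.d.

Then $\mathbb E\|\varepsilon_0\|^q\le\sum_i2^{-iq/2}$. The eigenvalues of $\mathcal C$ in block $i$ equal $2^{-i}d_i^{-\alpha}$ and have indices at most $2d_i$. The process therefore lies in $\mathcal P(q,\alpha)$.

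The operator $S$ is diagonal. At $N=N_i$, its entries in block $i$ are $2^{-i}d_i^{-\alpha}(B_j-1)$, where $B_j$ is binomial with parameters $N_i$ and $1/N_i$. Since $\mathbb P(B_j=0)\ge1/4$, Jensen's inequality gives
$$\Delta_{N_i}\ge2^{-i-2}d_i^{1/p-\alpha}\gtrsim2^{-i}N_i^{-\gamma}.$$
So (3.3) fails, and by Theorem 3.1 so does tightness. The same construction with $\zeta=1/\alpha$ has $\rho_i\le1$ and proves the last assertion. ∎

**Example 4.3.** Let $p=1$ and $b_{\rm t}\asymp b_{\rm f}\asymp T^{-1/6}$, the mean square optimal order. Then (3.1) holds and $n\asymp N^{4/5}$. The trace-norm limit theorem holds throughout $\mathcal P(q,\alpha)$ if and only if $\gamma\ge2/5$, that is,
$$\alpha\ge\frac{5q-14}{3q-10}.$$
The case $\gamma=1/2$ is covered by decreasing $\alpha$ slightly. The threshold is $3$ for four moments and $2$ for six, and it tends to $5/3$ as $q\to\infty$.

For $3/2<\alpha<5/3$ we obtain a bounded i.i.d. process whose Gaussian limit is trace-class, although $\hat E_{u,\omega}$ is not tight in $S_1$. Under (C3)(ii), by contrast, $\alpha>3/2$ suffices.

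## 5. Nonlinear processes

Let $X_{t,T}=G_{t,T}(e_t,e_{t-1},\dots)$ and $X_t^{(u)}=G_u(e_t,e_{t-1},\dots)$ be centred $H$-valued functions of an i.i.d. sequence. A superscript $[r]$ indicates that $e_r$ is replaced by an independent copy. For a real process $x$ of this form, we use the dependence measure of Wu (2005):
$$\nu_x(l)=\max_{t\in\mathcal T}\|x_t-x_t^{[t-l]}\|_{L^4},\qquad\Theta(x)=\sum_{l\ge0}\nu_x(l).$$
For an orthonormal basis $(\psi_j)$ of $H$, put $\vartheta_j=\sum_{l\ge0}\sup_T\nu_{\langle X,\psi_j\rangle}(l)$.

**Theorem 5.1.** *Let (C4) hold and $1\le p<2$. Suppose that $\max_{t\in\mathcal T}\|\langle X_{t,T}-X_t^{(u)},\psi_j\rangle\|_{L^4}\to0$ for each $j$, and that*
$$\sum_jj^{p/2}\vartheta_j^{2p}<\infty.\tag{5.1}$$
*Let $\mathcal F_{u,\omega}$ be the spectral density operator of $X^{(u)}$. Then $\hat E_{u,\omega}\to E_{u,\omega}$ in distribution in $S_p$, jointly at finitely many frequencies. For $p=2$ the same holds with $\sum_j\vartheta_j^2<\infty$ in place of (5.1).*

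*Proof.* Lemma B.4(i) gives $\mathbb E|\langle\hat E_{u,\omega}\psi_l,\psi_j\rangle|^2\lesssim\vartheta_j^2\vartheta_l^2$. Lemma B.1 therefore gives tightness, and Lemma B.4(ii) identifies the limit. ∎

Condition (3.1) is not needed here, because one basis controls the process on the whole segment. For $p=1$ and decreasing $\vartheta_j$, condition (5.1) is strictly weaker than $\sum_j\vartheta_j<\infty$, the analogue of the assumption of Mas (2006). It is optimal among conditions on a decreasing sequence $(\vartheta_j)$. Indeed, Gaussian white noise has $\lambda_j\asymp\vartheta_j^2$ in its eigenbasis, and Step 2 above did not use (3.1).

## 6. Concluding remarks

For linear locally stationary processes, we have characterized the central limit theorem in Schatten norms on the largest possible range of bandwidths. In trace norm, the existence of the Gaussian limit does not suffice: the lag-zero sample covariance of the innovations must also be negligible.

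We have not treated the boundary case $\gamma=1/2$ for all bandwidths, nor necessary conditions for an individual nonlinear process. Our results are pointwise in time and frequency, so they do not contain the sequential invariance principle of van Delft and Dette (2024).

## Appendix A. Proofs of section 3

*Proof of Lemma 3.3.* Truncating the filters to $|s|\le L$ preserves envelopes. By Fatou's lemma we may therefore assume that all sums are finite. Put $\sigma_s^2=\mathbb E\|U_s\|_2^2$. By (3.6),
$$\Gamma(Y)=\sum_s\mathbb EU_s^\dagger U_s\le|g|_2^2\mathcal M,\qquad\sum_s\sigma_s^2\le|g|_2^2,\qquad\sigma_s^2\lesssim|g|_2^2/n.\tag{A.1}$$
The trace-norm bounds follow from $\|UU'^\dagger\|_1\le\|U\|_2\|U'\|_2$ and the Cauchy–Schwarz inequality.

In case (C3)(i), the terms $U_sU_t'^\dagger$ with $s<t$ are centred and orthogonal in $L^2(S_2)$, and so are those with $s>t$. For $s\ne t$ we have $\mathbb E\|U_sU_t'^\dagger\|_2^2=\operatorname{tr}(\mathbb EU_s^\dagger U_s\,\mathbb EU_t'^\dagger U_t')$. Hence, by (3.4),
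$$\mathbb E\|\mathcal E^o\|_2^2\le4n\operatorname{tr}\Gamma(Y)\Gamma(Y')\lesssim|g|_2^2|g'|_2^2.$$
For the diagonal part, (3.6) gives
$$\mathbb E\|\mathcal E^d\|_2^2\le n\,\mathbb E\sum_s\|U_s(\varepsilon_0)\|_2^2\|U_s'(\varepsilon_0)\|_2^2\lesssim|g|_4^2|g'|_4^2.$$

In case (C3)(ii), $\mathbb E\|\mathcal E\|_2^2$ equals its value for i.i.d. Gaussian noise with covariance $\mathcal C$, plus a fourth-cumulant term. Centred Gaussian vectors satisfy $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. By the preceding computation, the Gaussian value is therefore
$$\lesssim n\operatorname{tr}\Gamma(Y)\Gamma(Y')+n\sum_s\sigma_s^2\sigma_s'^2,$$
and (A.1) gives the required bound.

For the cumulant term, write $U_s$ as a matrix in orthonormal bases. Its entries are linear functionals of $\varepsilon_s$. Let $\Sigma_s$ be the matrix of their standard deviations, so that $\|\Sigma_s\|_2=\sigma_s$. The cumulant term is at most
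$$n\sum_{s,t,s',t'}\kappa(t-s,s'-s,t'-s)\operatorname{tr}\big(\Sigma_s\Sigma_t'^\top\Sigma_{t'}'\Sigma_{s'}^\top\big).$$
The trace is at most $\sigma_s\sigma_t'\sigma_{t'}'\sigma_{s'}$. The whole expression is thus at most $n\|\kappa\|_{\ell^1}\max_t\sigma_t'^2\sum_s\sigma_s^2\lesssim|g|_2^2|g'|_2^2$. ∎

*Proof of Lemma 3.4.* We take $[\omega-\pi,\omega+\pi]$ as the period. A process with transfer function $G_t(\beta)$ has coefficients $B_{ts}=(2\pi)^{-1}\int e^{i(t-s)\beta}G_t(\beta)d\beta$, and
$$\sum_s\Big\|\sum_tc_tB_{ts}x\Big\|^2=\frac1{2\pi}\int\Big\|\sum_tc_te^{it\beta}G_t(\beta)x\Big\|^2d\beta.\tag{A.2}$$
Let $A=\mathcal A_{u,\omega}$ and $\mathcal J=[\omega-2b_{\rm f},\omega+2b_{\rm f}]$. Define $R$ by the transfer function $(\mathcal A_{t/T,\beta}-A)1_{\mathcal J}(\beta)$. Note that $|t/T-u|\le b_{\rm t}$ on $\mathcal T$.

For the first inequality in (3.5), write
$$\mathcal A_{t/T,\beta}-A=(\mathcal A_{t/T,\omega}-A)+\int_\omega^\beta\partial_\mu\mathcal A_{t/T,\mu}\,d\mu .$$
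For $QR$, the norm on the right of (A.2) is then at most
$$\Big\|\sum_tc_te^{it\beta}Q(\mathcal A_{t/T,\omega}-A)x\Big\|+\int_{\mathcal J}\Big\|\sum_tc_te^{it\beta}Q\,\partial_\mu\mathcal A_{t/T,\mu}x\Big\|d\mu.$$
Minkowski's inequality and Parseval's identity in $\beta$ give the first inequality with $(b_{\rm t}+4b_{\rm f})g_Q$.

For the second inequality, write
$$\mathcal A_{t/T,\beta}-A=(\mathcal A_{u,\beta}-A)+\int_u^{t/T}\partial_v\mathcal A_{v,\beta}\,dv .$$
Take Fourier coefficients and norms, and enlarge the integral to $|v-u|\le b_{\rm t}$. Minkowski's and Bessel's inequalities in $t$ give the second inequality with $(2b_{\rm f}+2b_{\rm t})g_Q$.

Finally, $V=V'+V''$, with transfer functions $\mathcal A^{(T)}_{t,\mu}-\mathcal A_{t/T,\mu}$ and $(\mathcal A_{t/T,\mu}-A)1_{\mu\notin\mathcal J}$. By (C2) and (3.4), $\mathbb E\|\mathcal D(V')\|_2^2\lesssim N/(nT^2)$. The sequence $t\mapsto h_t(\mathcal A_{t/T,\mu}-A)$ has total variation $O(b_{\rm t}+|\mu-\omega|)$. For $|\beta-\omega|\le b_{\rm f}$ and $\mu\notin\mathcal J$, summation by parts therefore gives
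$$\Big\|\sum_th_te^{it(\mu-\beta)}(\mathcal A_{t/T,\mu}-A)\Big\|_\infty\lesssim1+\frac{b_{\rm t}}{|\mu-\omega|}.$$
We square this bound and integrate over $\mu$, and then against $K_b(\omega-\beta)d\beta$. This yields
$$\mathbb E\|\mathcal D(V'')\|_2^2\lesssim\frac{1+b_{\rm t}^2/b_{\rm f}}N=\frac{b_{\rm f}+b_{\rm t}^2}n=o(1/n).\qquad∎$$

*Proof of Proposition 3.5.* Apply Lemma B.4(ii) in case (C3)(i), and Lemma B.3 in case (C3)(ii), to finite-dimensional projections of $\varepsilon$. The entries of $\mathcal E(\varepsilon,\varepsilon)$ converge, with $\mathcal C/(2\pi)$ in place of $\mathcal F$ in (2.2). Now use $\mathcal E(\xi,\xi)=\mathcal A_{u,\omega}\mathcal E(\varepsilon,\varepsilon)\mathcal A_{u,\omega}^\dagger$ and $\mathcal A_{u,-\omega}=\overline{\mathcal A_{u,\omega}}$. ∎

*Proof of Corollary 3.2.* It suffices to expand the mean in $S_1$. By the bound on $V'$ above, we may replace $\mathcal A^{(T)}_{t,\beta}$ by $\mathcal A_{t/T,\beta}$ at a cost $o(n^{-1/2})$. The mean is then $\sum_{s,t}M_{st}C_{s-t}(s/T,t/T)$, where
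$$C_l(v,w)=\frac1{2\pi}\int_{-\pi}^\pi e^{il\beta}\mathcal A_{v,\beta}\,\mathcal C\,\mathcal A_{w,\beta}^\dagger\,d\beta.$$
Integration by parts gives $\|C_l(v,v)\|_1\lesssim(1+l^2)^{-1}$ and $\|C_l(v,w)-C_l(v,v)\|_1\lesssim|v-w|/(1+|l|)$.

Replacing $t/T$ by $s/T$ costs $O(T^{-1}\sum|M_{st}|)=O(\log n/n)$, by (B.2) below. Replacing $h_t$ by $h_s$ costs $O(\sum_l\min(1,|l|/N)/(1+l^2))=O(\log N/N)$. Hence
$$\mathbb E\hat{\mathcal F}_{u,\omega}=\sum_s\frac{h_s^2}{H_2}\int K_b(y)\,\mathcal F_{s/T,\omega-y}\,dy+o(n^{-1/2}).$$
A second-order Taylor expansion in $S_1$ completes the proof, since the linear terms are $O(1/T)$ by symmetry. ∎

## Appendix B. Auxiliary results

### B.1. Some operator theory

**Lemma B.1.** *Let $P_k$ be mutually orthogonal projections of rank at most $2^k$, and let $a_k=\sum_{2^k\le j<2^{k+1}}\gamma_j$ with $\gamma_j\ge0$. Then $c_k=2^{k\theta}a_k$ satisfies $\sum_kc_k^p\le\sum_jj^{p/2}\gamma_j^p$.*

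*Suppose the last sum is finite if $p<2$, and $\sum_j\gamma_j<\infty$ if $p=2$. Then every sequence of self-adjoint random operators $S=\sum_{k,l}P_kSP_l$ with $\mathbb E\|P_kSP_l\|_2^2\lesssim a_ka_l$ is tight in $S_p$.*

*Proof.* The first claim is Hölder's inequality on each block. Let $\Pi_m=\sum_{k<m}P_k$. The compressions $\Pi_mS\Pi_m$ are bounded in mean in a finite-dimensional space. It therefore suffices to show that $\mathbb E\|S-\Pi_mS\Pi_m\|_p\to0$ uniformly as $m\to\infty$. For $p=2$ this is immediate.

Let $p<2$. For fixed $r\ge0$, the operators $P_kSP_{k+r}$ have orthogonal initial spaces and orthogonal ranges. By (2.1),
$$\mathbb E\Big\|\sum_{k:\,k+r\ge m}P_kSP_{k+r}\Big\|_p^p\lesssim\sum_{k:\,k+r\ge m}2^{k\theta p}(a_ka_{k+r})^{p/2}\le2^{-r\theta p/2}\Big(\sum_kc_k^p\Big)^{1/2}\Big(\sum_{k\ge m}c_k^p\Big)^{1/2}.$$
Take $p$-th roots, sum over $r$, and treat the remaining blocks by taking adjoints. ∎

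The next lemma bounds a mixed sum of rank-one operators by an unmixed one. We use the noncommutative Khintchine inequality (Lust-Piquard, 1986). For $2\le q<\infty$, self-adjoint matrices $W_s$ and independent random signs $r_s$, it states that
$$\Big(\mathbb E\Big\|\sum_sr_sW_s\Big\|_q^q\Big)^{1/q}\le C_q\Big\|\Big(\sum_sW_s^2\Big)^{1/2}\Big\|_q.\tag{B.1}$$
We also use Kahane's inequality, by which the $L^p$- and $L^1$-norms of a sum with random signs in a Banach space are equivalent (Ledoux and Talagrand, 1991).

**Lemma B.2.** *For $1\le p<2$ and finitely many vectors $x_s,y_s\in H_{\mathbb C}$,*
$$\Big(\mathbb E\Big\|\sum_sr_s\,x_s\otimes y_s\Big\|_p\Big)^2\le C_p\Big(\sum_s\|y_s\|^{2p}\Big)^{1/p}\,\mathbb E\Big\|\sum_sr_s\,x_s\otimes x_s\Big\|_p.$$

*Proof.* Discarding indices with $x_s=0$ or $y_s=0$ does not increase the right-hand side. Put $w_s=\|y_s\|^2$ and $S=\sum_sw_sx_s\otimes x_s$, which is invertible on the span of the $x_s$. For $Y=\sum_sr_sx_s\otimes y_s$ we have $\mathbb EYY^\dagger=S$. Concavity of $\operatorname{tr}(\cdot)^{p/2}$ gives
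$$\mathbb E\|Y\|_p^p\le L:=\operatorname{tr}S^{p/2}.$$

Let $p'$ be the conjugate exponent, and define
$$z_s=S^{p/2-1}x_s,\qquad\tau_s=\langle z_s,x_s\rangle,\qquad v_s=w_s^{1/p}\tau_s^{-1/p'},\qquad W=\sum_sr_sv_s\,z_s\otimes z_s.$$
We claim that $W$ has norm $O(L^{1/p'})$ in $L^{p'}(S_{p'})$. For $p=1$, the sum $\sum_sv_sz_s\otimes z_s$ is the identity on the span, so $\|W\|_\infty\le1$.

For $p>1$, note that $w_s\langle S^{-1}x_s,x_s\rangle\le1$. Hölder's inequality in the spectral decomposition of $S$ gives
$$\|z_s\|^2=\langle S^{p-2}x_s,x_s\rangle\le\tau_s^{2/p'}\langle S^{-1}x_s,x_s\rangle^{1-2/p'}\le\tau_s^{2/p'}w_s^{2/p'-1}.$$
Thus $v_s^2\|z_s\|^2\le w_s$ and $\sum_s(v_sz_s\otimes z_s)^2\le S^{p-1}$. The claim follows from (B.1).

Since $L=\sum_sw_s\tau_s$, Hölder's inequality gives
$$L^{1+1/p}\le\|w\|_{\ell^p}\sum_sw_s^{1/p}\tau_s^{1+1/p}=\|w\|_{\ell^p}\,\mathbb E\operatorname{tr}\Big(W\sum_sr_sx_s\otimes x_s\Big).$$
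By duality and Kahane's inequality, the expectation is at most $C_pL^{1/p'}\,\mathbb E\|\sum_sr_sx_s\otimes x_s\|_p$. Dividing by $L^{1/p'}$ bounds $L^{2/p}$ as required. ∎

### B.2. Tapered quadratic forms

The first lemma uses the classical method of cumulants (Brillinger, 1981). The second uses $m$-dependent approximation, as in Liu and Wu (2010). Both assume (C4).

**Lemma B.3.** *Let $Y$ be a centred, strictly stationary process in $\mathbb R^d$ with absolutely summable cumulants of all orders. Then $\mathcal E(Y,Y)$ converges, jointly at finitely many frequencies, to a centred Gaussian limit with covariances (2.2), where $\mathcal F$ is the spectral density matrix of $Y$.*

*Proof.* Write $b=b_{\rm f}$. Bounded variation of $K$ gives $|k(x)|\lesssim(1+|x|)^{-1}$, and so
$$\max_s\sum_t|M_{st}|\lesssim\log n/n.\tag{B.2}$$
A joint cumulant of $r\ge2$ entries is a sum over indecomposable partitions of an $r\times2$ table (Brillinger, 1981, Theorem 2.3.2). Singletons contribute zero, so there are $v\le r$ blocks.

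Fix the time lags within each block. The blocks are then the vertices of a connected multigraph whose $r$ edges carry the factors $M_{st}$. We sum along a spanning tree using (B.2), and bound the other factors by $O(1/N)$. The time index of the root takes at most $N$ values. Summing over the lags, the partition contributes
$$O\big(n^{r/2}N^{v-r}(\log n/n)^{v-1}\big).$$
This tends to zero for $r\ge3$, and also for $r=2$, $v=1$.

The two remaining partitions are sums over lags $l,l'$ of products of two covariances. Their weights are $n\sum_{s,t}M^\omega_{st}\overline{M^{\pm\omega'}_{s-l,t-l'}}$, which are bounded by (3.4). By dominated convergence, it suffices to show for fixed $l,l'$ that
$$n\sum_{s,t}M^\omega_{st}\overline{M^{\omega'}_{s-l,t-l'}}\to\frac{\varsigma^2}{4\pi^2}e^{-i\omega(l-l')}\eta(\omega-\omega').$$
Parseval's identity gives $\sum_jk(bj)^2\lesssim1/b$ and $\sum_j|k(bj)-k(b(j-1))|^2\lesssim b$. Since $h$ has bounded variation, it follows that
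$$n\sum_{s,t}|M_{s-1,t}-e^{i\omega}M_{st}|^2\lesssim N^{-1}+b^2,$$
and similarly in the second index. We may therefore take $l=l'=0$.

Next, $\sum_th_t^2h_{t+j}^2=\sum_th_t^4+O(\min(N,|j|))$. Up to an error $O(\log n/n)$, the sum thus equals
$$\frac{N\sum_th_t^4}{(2\pi H_2)^2}\;b\sum_jk(bj)^2e^{-i(\omega-\omega')j}.$$
For small $b$, Parseval's identity shows that the second factor is $2\pi\eta(\omega-\omega')\int K^2$. ∎

**Lemma B.4.** *Consider centred processes of the form in section 5.*

*(i) For real processes $x,y$, we have $n\operatorname{Var}\sum_{s,t}M_{st}x_sy_t\lesssim\Theta(x)^2\Theta(y)^2$.*

*(ii) Let $X$ be $\mathbb R^d$-valued, with all $\vartheta_j<\infty$ and $\max_{t\in\mathcal T}\|X_{t,T}-X_t^{(u)}\|_{L^4}\to0$. Then the conclusion of Lemma B.3 holds for $X$, with the spectral density matrix of $X^{(u)}$.*

*Proof.* Decompose $x_t$ into martingale differences with respect to the innovations. The difference at time $t-l$ has $L^4$-norm at most $\nu_x(l)$. Burkholder's inequality and orthogonality of the differences give, respectively,
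$$\Big\|\sum_tc_tx_t\Big\|_{L^4}\lesssim\Theta(x)\Big(\sum_t|c_t|^2\Big)^{1/2},\qquad\sum_l|\operatorname{Cov}(x_l,y_0)|\le\Theta(x)\Theta(y),\tag{B.3}$$
the second for stationary processes.

Let $F=\sum M_{st}x_sy_t$ and $\mu_s^2=\sum_t|M_{st}|^2$. We have
$$F-F^{[r]}=\sum_s(x_s-x_s^{[r]})\sum_tM_{st}y_t+\sum_t(y_t-y_t^{[r]})\sum_sM_{st}x_s^{[r]},$$
and therefore
$$\|F-F^{[r]}\|_{L^2}\lesssim\sum_{s\ge r}\mu_s\big(\nu_x(s-r)\Theta(y)+\nu_y(s-r)\Theta(x)\big).$$
The Efron–Stein and Young inequalities give $\operatorname{Var}F\lesssim\Theta(x)^2\Theta(y)^2\|M\|_2^2$. With (3.4), this proves (i).

For (ii), let $x$ be a coordinate of $X$, and put $\bar\nu(l)=\sup_T\nu_x(l)$. Passing to the limit shows that $\nu_{x^{(u)}}\le\bar\nu$. Hence
$$\Theta(x-x^{(u)})\le2\sum_l\min\Big(\bar\nu(l),\max_t\|x_t-x_t^{(u)}\|_{L^4}\Big)\to0.$$
The same argument shows that $\mathbb E(x_t^{(u)}\mid e_t,\dots,e_{t-m})$ approximates $x^{(u)}$ in $\Theta$ as $m\to\infty$. Truncation and recentring then give approximations in $\Theta$ by bounded, stationary, $m$-dependent processes, to which Lemma B.3 applies.

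By (i), the resulting error in $\mathcal E$ is small in $L^2$, uniformly for large $T$. By (B.3), the spectral densities of the approximations converge. This proves (ii). ∎
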